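# Limits of Minimax Adaptivity in the Posterior Drift Model with Nested Supports: A Critical Ratio for Rough Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source population is often wider than the target population on which a classifier will be used. For posterior drift with a common support, Liu, Li and Shang (2020) give one classifier that is minimax, up to logarithms, for all smoothness orders of the source regression function. They suggest that inclusion of the supports can replace equality. We show that such adaptivity is then impossible if the assumptions involving the target are imposed only on the target support. We consider $n$ labeled source observations and $n^\rho$ unlabeled target covariates, $\rho\ge1$. We use Tsybakov's condition in the form that permits ties, with mild restrictions on the noise exponent and the support constants. Take two sufficiently small source smoothness orders with a fixed ratio. If the ratio is below $1+\rho$, a classifier that is rate optimal for the rougher source gains no power of $n$ from the smoother one, although the minimax rate there is polynomially faster. If the ratio is above $1+\rho$, a single classifier attains both rates up to logarithms. In particular, the small orders at which a given classifier is rate optimal are isolated.

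*Keywords:* Transfer Learning, Domain Adaptation, Adaptive Lower Bound, Phase Transition

## 1 Introduction

Transfer learning uses labeled data from a *source* distribution to classify observations from a related *target* distribution. Minimax rates are available under covariate shift (Kpotufe and Martinet, 2021), under posterior drift (Cai and Wei, 2021), and in models where the two Bayes classifiers may differ (Reeve et al., 2021; Fan et al., 2023). These rates involve unknown parameters, so it matters whether one procedure attains them simultaneously. In classical problems, unknown smoothness typically costs at most a logarithm (Lepski, 1990; Brown and Low, 1996), and the same is true in Cai and Wei (2021) and Reeve et al. (2021). Larger costs are known for multiple sources of unknown quality (Hanneke and Kpotufe, 2022; Chakraborty and Maity, 2026).

The closest work is Liu, Li and Shang (2020), who give the source and target regression functions separate smoothness orders $\beta_P$ and $\beta_Q$. Their Theorem 1 provides a classifier that needs no target labels and adapts to both orders at a logarithmic price. They assume a common support, and remark that it is enough for the target support to lie inside the source support. This paper studies how far adaptivity extends in that direction.

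The target regression function is defined only on the target support, so we impose the assumptions involving it only there. Source labels just outside that support may then be misleading, and $\beta_P$ determines how far from a target point they can be trusted. Our results do not concern the stronger reading of the remark, in which the assumptions hold for an extension to the whole source support.

**Terminologies and Notation:** $B(x,r)$ is the closed Euclidean ball, $\lambda$ is Lebesgue measure, and TV is total variation distance. Constants $c,C>0$, including those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the fixed parameters. All bounds are for sufficiently large $n$, and $\ell=\log^2n$. For distributions $P,Q$ on $[0,1]^d\times\{0,1\}$, the covariate marginals are $P_X,Q_X$ and their supports are $\Omega_P,\Omega_Q$. We write
$$g_P(x)=P(Y=1\mid X=x)-\tfrac12,\qquad g_Q(x)=Q(Y=1\mid X=x)-\tfrac12 .$$

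### 1.1 Posterior drift model with nested supports

We observe $n$ independent labeled points from $P$ and, independently, $N=\lfloor n^\rho\rfloor$ unlabeled points from $Q_X$, where $\rho\ge1$ is fixed. The supports are unknown and satisfy $\Omega_Q\subset\Omega_P$. There are no target labels except in Section 3.2. With $f_Q^*=\mathbb I(g_Q\ge0)$, the excess risk is
$$\mathcal R_Q(\hat f)=2\,\mathbb E\int|g_Q|\,\mathbb I(\hat f\ne f_Q^*)\,dQ_X .$$

Let $\alpha$ be the noise exponent and $\gamma$ the relative signal exponent, both defined in Section 3. Every parameter except $\beta_P$ is treated as known. For a candidate value $\beta$ of $\beta_P$, put
$$a(\beta)=\frac{\gamma d}{\beta},\qquad b=\frac d{\beta_Q},\qquad D=b+2\gamma,\qquad \delta_\beta=n^{-\frac{1+\rho}{a(\beta)+D}},\qquad \psi_\beta=\delta_\beta^{1+\alpha}.$$
We call $\beta\in(0,1]$ *rough* if $a(\beta)\ge\rho D$. For orders $\beta_j$ we abbreviate these quantities by $a_j,\delta_j,\psi_j$.

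### 1.2 Our Contributions

The following statements hold under Assumptions 1–4 and condition (3.1). For rough $\beta$, the minimax excess risk is $\psi_\beta$ up to logarithms. This is our benchmark. Its dependence on the product $nN$ comes from close source–target pairs, as in the treatment effect problem of Gao and Han (2020). Zhou and Yang (2025) and Zamolodtchikov (2026) find multiplicative regimes of a different origin under covariate shift.

Our first contribution is a lower bound for adaptation. Suppose that rough orders $\beta_1<\beta_2$ satisfy
$$a_1+D<(1+\rho)(a_2-D).\tag{1.1}$$
Then every classifier with worst-case risk at most $n^{o(1)}\psi_1$ at $\beta_1$ has worst-case risk at least $n^{-o(1)}\psi_1$ at $\beta_2$. The whole polynomial benefit of the smoother source is lost.

Our second contribution shows that (1.1) is nearly necessary. If
$$a_1+D\ge(1+\rho)(a_2+2\gamma),\tag{1.2}$$
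then Algorithm 1 attains both $\psi_1$ and $\psi_2$ up to logarithms. Hence, for a fixed ratio $\beta_2/\beta_1$ and sufficiently small $\beta_1$,
$$\text{optimality at both orders is }\begin{cases}\text{impossible},&\text{if }1<\beta_2/\beta_1<1+\rho,\\ \text{possible},&\text{if }\beta_2/\beta_1>1+\rho.\end{cases}\tag{1.3}$$
For equal sample sizes the critical ratio is $2$. One can adapt to distant orders, but not to neighboring ones.

Two ingredients of the lower bound have earlier sources. Coupled perturbations of a design density and a regression function appear in Robins et al. (2009), and priors with matching moments appear in Lepski et al. (1999). We combine them so that a smoother source with an irregular density imitates a rougher source.

## 2 A Classifier for Well-Separated Smoothness Orders

Fix rough orders $\beta_1<\dots<\beta_J$. Split the source data into blocks $0,\dots,J$ of size $n'=\lfloor n/(J+1)\rfloor$. Split the target covariates into blocks $1,\dots,J$ of size $N'=\lfloor N/J\rfloor$.

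Given a source block and a set $U$, let $K(U)$ be the number of its covariates in $U$, and let $T(U)$ be the sum of $2Y_i-1$ over them. For $\sigma\in\{-1,1\}$, we say that $U$ *votes for $\sigma$ at tolerance $\tau$* if
$$\sigma T(U)>2\tau K(U)+\sqrt{2\ell K(U)} .$$

For a set $W$, let $U_j(W)$ be the union of the balls of radius $\delta_j^{\gamma/\beta_j}$ around those target covariates of block $j$ that lie in $W$. Discarding poorly matched observations in this way follows Gao and Han (2020). Finally, let $q_j=n^{-1/(2\beta_j+d)}$.

**Algorithm 1.**

*Initiation:* set $f\equiv1$. For $j=J,J-1,\dots,1$, perform two steps.

1. *Matching step $j$.* For $h=1,\frac12,\frac14,\dots$, as long as $h\ge1/n$, do the following simultaneously for all dyadic cubes $E$ of side $h$ and both signs $\sigma$. Let $W=\{x\in E:f(x)=-\sigma\}$. If $U_j(W)$ votes for $\sigma$ in source block $j$ at tolerance $\ell\delta_j^\gamma$, set $f=\sigma$ on $W$.
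2. *Source step $j$.* Partition $[0,1]^d$ into $O(q_j^{-d})$ cubes of diameter at most $q_j$. If the $q_j$-neighborhood of a cube votes for $\sigma$ in source block $0$ at tolerance $2C_\beta q_j^{\beta_j}$, set $f=\sigma$ on that cube. Here $C_\beta$ is the Hölder constant.

*Output:* $\hat f_{\rm ad}=\mathbb I(f=1)$.

The intuition is as follows. If $\beta_P=\beta_j$, matching step $j$ turns any input into a nearly optimal classifier. Source step $j$ then corrects every point at which $f$ contradicts a large value of $g_P$. When the orders are well separated, the remaining contradictions are too weak to trigger any later matching step.

## 3 Asymptotic Theory

We first treat the case without target labels. We then determine, for $\alpha=0$, how many labels remove the obstruction.

### 3.1 Minimax Adaptivity without Target Labels

**Assumption 1** (Nested Supports and Strong Density). We have $\Omega_Q\subset\Omega_P$. Each support $\Omega$ satisfies $\lambda(\Omega\cap B(x,r))\ge c_\lambda\lambda(B(x,r))$ for $x\in\Omega$ and $0<r<r_\lambda$. Each marginal has a density with values in $(c_\lambda,c_\lambda^{-1})$ on its support.

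**Assumption 2** (Hölder Smoothness). For $\beta_P,\beta_Q\in(0,1]$, the function $g_P$ is $\beta_P$-Hölder on $\Omega_P$ and $g_Q$ is $\beta_Q$-Hölder on $\Omega_Q$, both with constant $C_\beta$.

**Assumption 3** (Tsybakov's Noise Condition). For some $\alpha\ge0$ and all $t>0$, $Q_X(0<|g_Q|<t)\le C_\alpha t^\alpha$.

**Assumption 4** (Relative Signal Exponent Condition). For some $\gamma>0$, we have $g_Pg_Q\ge0$ and $|g_P|\ge C_\gamma|g_Q|^\gamma$ on $\Omega_Q$.

Assumption 4 is due to Cai and Wei (2021). Assumption 3 has the form used by Audibert and Tsybakov (2007), whereas Liu, Li and Shang (2020) also count the set $\{g_Q=0\}$. For $\alpha=0$ and $C_\alpha\ge1$ both forms are vacuous, and our model differs from theirs only in the supports.

Throughout, we suppose that
$$\alpha\beta_Q<d,\qquad 1+\alpha\le D,\qquad c_\lambda\le(256\sqrt d)^{-d},\qquad r_\lambda\le1.\tag{3.1}$$
The second condition holds automatically if $\alpha=0$, and follows from the first if $\gamma\ge1/2$. The last two are needed only for the lower bounds.

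Let $\Pi(\beta)$ be the set of pairs $(P,Q)$ satisfying Assumptions 1–4 with $\beta_P=\beta$, and put
$$\mathcal R_\beta(\hat f)=\sup_{(P,Q)\in\Pi(\beta)}\mathcal R_Q(\hat f).$$

**Theorem 1.** *Assume (3.1). Let $\beta_1<\dots<\beta_J$ be rough orders such that $a_j+D\ge(1+\rho)(a_{j+1}+2\gamma)$ for all $j<J$. Then*
$$\mathcal R_{\beta_j}(\hat f_{\rm ad})\lesssim\psi_j\log^Cn,\qquad j=1,\dots,J.$$

For $J=1$ there is no separation condition. The next bound therefore identifies the minimax rate up to logarithms.

**Proposition 1.** *Assume (3.1). For every rough $\beta$, $\inf_{\hat f}\mathcal R_\beta(\hat f)\gtrsim\psi_\beta$.*

When $a(\beta)>\rho D$, this is polynomially slower than the common-support rate $n^{-(1+\alpha)/D}$. We call a sequence of classifiers *rate optimal at $\beta$* if $\mathcal R_\beta(\hat f)\le n^{o(1)}\psi_\beta$. The following theorem is the main result.

**Theorem 2.** *Assume (3.1), and let $\beta_1<\beta_2$ be rough orders satisfying (1.1). For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$, every classifier satisfies*
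$$\mathcal R_{\beta_1}(\hat f)\ge n^{c}\psi_1\qquad\text{or}\qquad\mathcal R_{\beta_2}(\hat f)\ge n^{-\varepsilon}\psi_1.\tag{3.2}$$

The second bound involves $\psi_1$, which exceeds $\psi_2$ by a power of $n$. Its exponent is sharp. Indeed, a $\beta_2$-Hölder function is $\beta_1$-Hölder with constant $\sqrt d\,C_\beta$, so Theorem 1 with $J=1$ gives risk $O(\psi_1\log^Cn)$ on both classes.

**Corollary 1.** *Assume (3.1).*

*(a) Fix a ratio $\beta_2/\beta_1>1$ different from $1+\rho$. Then (1.3) holds for all sufficiently small $\beta_1$.*

*(b) Let $I=\{\beta\in(0,1):a(\beta)>D\max(\rho,1+2/\rho)\}$. For any sequence of classifiers, the orders at which it is rate optimal have no accumulation point in $I$.*

For (a), substitute $a_1=(\beta_2/\beta_1)a_2$ in (1.1) and (1.2), and let $a_2\to\infty$. For (b), each point of $I$ has a neighborhood in which all pairs are rough and satisfy (1.1). Table 1 gives an example.

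**Table 1.** *Rates up to factors $n^{o(1)}$ when $d=2$, $\gamma=\beta_Q=1$, $\alpha=0$, $N=n$ and $\beta_1=1/20$, so that $\psi_1=n^{-1/22}$.*

| $\beta_2$ | Minimax rate at $\beta_2$ | Best rate at $\beta_2$ subject to optimality at $\beta_1$ |
|---|---|---|
| $1/18$ | $n^{-1/20}$ | $n^{-1/22}$ |
| $1/14$ | $n^{-1/16}$ | $n^{-1/22}$ |
| $1/12$ | $n^{-1/14}$ | not determined |
| $1/10$ | $n^{-1/12}$ | $n^{-1/12}$ |

We do not settle the window between (1.1) and (1.2), which has constant width in $1/\beta_1$. The lower bounds use disconnected supports and a set on which $g_Q=0$. For $\alpha>0$, we make no claim under the noise condition that counts this set.

### 3.2 Extensions to Labeled Target Data

Suppose that an independent labeled sample of size $n_Q$ from $Q$ is also available.

**Theorem 3.** *Assume (3.1) and $\alpha=0$. Let $\beta_1<\beta_2$ be rough orders satisfying (1.1).*

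*(a) If $n_Q\ge\psi_1^{-2}$, one classifier satisfies $\mathcal R_{\beta_j}(\hat f)\lesssim\psi_j\log^Cn$ for $j=1,2$.*

*(b) If $n_Q\le n^{-\varepsilon}\psi_1^{-2}$ for a fixed $\varepsilon>0$, there is $c>0$ such that every classifier satisfies (3.2) for all large $n$.*

Thus $\psi_1^{-2}$ target labels, up to a factor $n^{o(1)}$, are necessary and sufficient to attain both rates.

## 4 Proofs

By Assumption 1, a ball of radius $r\le1$ centered in the support of a marginal has mass of order $r^d$. For rough $\beta$, the definitions give
$$n\delta_\beta^{a(\beta)}\le N\delta_\beta^{a(\beta)}\le1\le n\delta_\beta^D,\qquad nN\delta_\beta^{a(\beta)+D}\asymp1.\tag{4.1}$$

### 4.1 Proof of Theorem 1

**Lemma 1.** *Fix a set $U$, a sign $\sigma$ and a tolerance $\tau$.*

*(a) If $\sigma g_P\le\tau$ on $U\cap\Omega_P$, then $U$ votes for $\sigma$ with probability at most $e^{-\ell}$.*

*(b) If $\sigma g_P\ge\mu\ge2\tau$ on $U\cap\Omega_P$ and $n'P_X(U)\mu^2>16\ell$, then $U$ votes for $\sigma$ with probability at least $1-2e^{-\ell}$.*

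*Proof.* Condition on the covariates. By Hoeffding's inequality, each one-sided deviation of $T$ from its mean exceeds $\sqrt{2\ell K}$ with probability at most $e^{-\ell}$. This proves (a).

In (b), we have $\mu\le1/2$, so Chernoff's inequality gives $K\ge n'P_X(U)/2$ outside an event of probability $e^{-\ell}$. Then $\mu^2K>8\ell$. Outside a further event of probability $e^{-\ell}$,
$$\sigma T-2\tau K\ge\mu K-\sqrt{2\ell K}>\sqrt{2\ell K}.\qquad\square$$

**Lemma 2.** *Fix $W$ with $N'Q_X(W)\ge16\ell$. With probability at least $1-e^{-\ell}$,*
$$P_X(U_j(W))\ge cN\delta_j^{a_j}Q_X(W).$$

*Proof.* Put $r=\delta_j^{\gamma/\beta_j}$, so that $r^d=\delta_j^{a_j}\le1/N$. Scan the target block, and keep a point if it lies in $W$ and is farther than $2r$ from all points already kept.

A ball of radius $2r$ has $Q_X$-mass at most $Cr^d$. As long as at most $Q_X(W)/(2Cr^d)$ points have been kept, the next point is therefore kept with conditional probability at least $Q_X(W)/2$. Compare with a binomial variable. Except with probability $e^{-N'Q_X(W)/16}$, the number kept is at least
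$$\min\Big\{\frac{Q_X(W)}{2Cr^d},\frac{N'Q_X(W)}4\Big\}\ge cNQ_X(W).$$
The balls of radius $r$ around the kept points are disjoint, and each has $P_X$-mass at least $cr^d$. $\square$

Now fix $(P,Q)\in\Pi(\beta_j)$ and write $\delta=\delta_j$. We apply the two lemmas to polynomially many sets. The total failure probability is then smaller than any power of $n$, and we argue outside the failure event. The input of matching step $i$ is independent of the blocks numbered $i$, so we may condition on it.

*Step 1: the source steps $i\le j$.* Suppose that a cube in source step $i$ contains a point $x\in\Omega_P$ with $\sigma g_P(x)\le0$. Then $\sigma g_P\le2C_\beta q_i^{\beta_i}$ on its neighborhood, which by Lemma 1(a) does not vote for $\sigma$. Thus these steps only assign the sign of $g_P$. By Assumption 4, they do not increase the excess risk.

Suppose instead that a cube in source step $j$ contains a point with $\sigma g_P(x)\ge C_1\sqrt\ell\,q_j^{\beta_j}$. Its neighborhood has mass at least $cq_j^d$, and $nq_j^{d+2\beta_j}=1$. For large $C_1$, Lemma 1(b) applies with $\mu=C_1\sqrt\ell\,q_j^{\beta_j}/2$. After source step $j$, therefore,
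$$fg_P\ge-C_1\sqrt\ell\,q_j^{\beta_j}\quad\text{on }\Omega_P.\tag{4.2}$$
Later source steps preserve (4.2).

*Step 2: the matching steps $i<j$.* The separation condition gives $q_j^{\beta_j}\le\delta_{j-1}^\gamma\le\delta_i^\gamma$. If $f$ satisfies (4.2) and $W\subset\{f=-\sigma\}$, then on $U_i(W)\cap\Omega_P$,
$$\sigma g_P\le(C_1\sqrt\ell+C_\beta)\delta_i^\gamma\le\ell\delta_i^\gamma .$$
By Lemma 1(a), these steps change nothing. It remains to bound the risk just after matching step $j$.

*Step 3: matching step $j$.* Let $f_0$ be its input. Each update applies a map from $\{-1,1\}$ to itself to the values of $f$ on a dyadic cube. Hence every nonempty set $W$ examined in a cube $E$ is one of three fixed candidates:
$$E,\qquad E\cap\{f_0=1\},\qquad E\cap\{f_0=-1\}.$$
We apply the lemmas to all candidates.

Put $t_*=C_2\ell^{1/\gamma}\delta$, with $C_2$ large. By Assumption 3, the region $\{|g_Q|<2t_*\}$ contributes $O(t_*^{1+\alpha})$ to the risk.

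For a power of two $t\in[t_*,1/2]$, let $h\le1$ be the largest power of two with $C_\beta(\sqrt d\,h)^{\beta_Q}\le t/2$. Then $h^d\asymp t^b$, and $h\ge1/n$ by (4.1). Consider the dyadic cubes $E$ of side $h$ that contain a point $x_E\in\Omega_Q$ with $t\le|g_Q(x_E)|<2t$. The sets $B(x_E,h)\cap\Omega_Q$ have bounded overlap, have mass at least $ch^d$, and lie in $\{0<|g_Q|<3t\}$. So there are $O(t^{\alpha-b})$ such cubes.

Fix one of them, and let $\sigma$ be the sign of $g_Q(x_E)$. Then $\sigma g_Q\ge t/2$ on $E\cap\Omega_Q$. For every $W\subset E$, on $U_j(W)\cap\Omega_P$ we have
$$\sigma g_P\ge C_\gamma(t/2)^\gamma-C_\beta\delta^\gamma\ge\mu:=\tfrac12C_\gamma(t/2)^\gamma\ge2\ell\delta^\gamma .$$
By Lemma 1(a), no point of $E$ is changed to $-\sigma$ at scale $h$ or at a finer scale.

Next let $W$ be a candidate with $Q_X(W)\ge C_3\ell\delta^Dt^{-2\gamma}$, where $C_3$ is large. By (4.1), Lemma 2 applies and gives $n'P_X(U_j(W))\mu^2>16\ell$. Thus $U_j(W)$ votes for $\sigma$. It follows that the misclassified part of $E$ has mass at most $C_3\ell\delta^Dt^{-2\gamma}$ at the end of the step.

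The layer $\{t\le|g_Q|<2t\}$ therefore contributes at most
$$Ct\cdot t^{\alpha-b}\cdot\ell\delta^Dt^{-2\gamma}=C\ell\,t^{1+\alpha}(\delta/t)^D\le C\ell\delta^{1+\alpha},$$
because $1+\alpha\le D$. Summing over $O(\log n)$ layers proves the theorem. $\square$

### 4.2 A family of distributions

Take powers of two with $2r_1\le r_2$, $2r_2\le h$ and $2h\le L\le1/2$. To *thin a cube at scale $r$* means to cut it into cubes of side $2r$ and to keep, from each, the closed cube of side $r$ at its lowest corner.

Starting from $[0,1]^d$, thin successively at the scales $L,h,r_2,r_1$. We call the cubes kept at scale $r$ the *$r$-cubes*. Their number is of order $r^{-d}$, and they are at least $r$ apart. The $r_1$-cubes are also called *cells*.

In each cell $S$, let $S^{+1}$ and $S^{-1}$ be the cubes of side $r_1/4$ at two opposite corners. Draw independent fair signs $\omega_S$ and set
$$\Omega_P=\bigcup_S(S^{+1}\cup S^{-1}),\qquad\Omega_Q=\bigcup_SS^{\omega_S}.$$
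Let $Q_X$ be uniform on $\Omega_Q$.

Attach to each $r_2$-cube a triple $(\zeta,m,v)$, where $|\zeta|\le1/2$ and $|m|,|v|$ are bounded by a constant. Let $\phi>0$ be a small amplitude. To generate a source observation, first choose a cell $S$ uniformly. Using the triple of its $r_2$-cube, choose $(e,y)\in\{-1,1\}^2$ with probability
$$\tfrac14\big\{1+\phi ym+e\omega_S(\zeta+\phi yv)\big\}.\tag{4.3}$$
Then take $X$ uniform on $S^e$ and $Y=(1+y)/2$. With $w=e\omega_S$, the source density is proportional to $1+w\zeta$, and
$$g_P=\frac{\phi(m+wv)}{2(1+w\zeta)}.\tag{4.4}$$
Note that $w=1$ exactly on $\Omega_Q$.

Assumption 1 holds. To see this, note that every point of either support lies in dyadic cubes of all sides in which that support has relative volume at least $64^{-d}$. For $r\le1$, choose such a cube with side in $(r/(2\sqrt d),r/\sqrt d]$. The support then occupies volume at least $(256\sqrt d)^{-d}(2r)^d$ in the ball of radius $r$. Both densities lie in $[64^d/4,64^d]$.

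The Hölder condition for $g_P$ follows from the gaps between cubes.

- For any triples, $g_P$ is constant on each $S^e$. It is $\beta$-Hölder with constant $C_\beta$ if $\phi\le cr_1^\beta$.
- If all triples satisfy $v=\zeta m$, then $g_P=\phi m/2$ is constant on each $r_2$-cube. In this case $\phi\le cr_2^\beta$ suffices.

We regard the test point $X\sim Q_X$ as one more target point. A cell is *visited* if it contains one of these $N+1$ points. Let $\mathcal F$ consist of the cells of all source and target points, their relative positions within the corner cubes, and the signs $\omega_S$ of the visited cells. Then $\mathcal F$ is independent of the triples. The data and the test point are determined by $\mathcal F$ and the source pairs $(e_i,y_i)$. Their law does not depend on $g_Q$.

For $t\asymp h^{\beta_Q}$, a *$t$-family* is a uniformly random collection of $h$-cubes, of the largest size whose total $Q_X$-mass is at most $C_\alpha t^\alpha$. It is drawn independently of everything else. Since $\alpha\beta_Q<d$, its mass is of order $t^\alpha$.

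### 4.3 Proof of Proposition 1

Write $\delta=\delta_\beta$. Take $L=1/2$, $h^d\asymp\delta^b$, $r_2=h/2$, $r_1^d\asymp\delta^{a(\beta)}$ and $\phi=\kappa\delta^\gamma$, where $\kappa$ is a small constant. Give each $h$-cube an independent fair sign $\sigma$, and use the triple $(0,0,\sigma)$ throughout that cube. Let
$$t=\min\{(\phi/(2C_\gamma))^{1/\gamma},\,C_\beta h^{\beta_Q}/2\}\asymp\delta .$$
Set $g_Q=t\sigma$ on a $t$-family and $g_Q=0$ elsewhere. Then $(P,Q)\in\Pi(\beta)$.

Condition on $\mathcal F$ and on all signs $\sigma$ except that of the $h$-cube containing $X$. In an unvisited cell, $\sigma\omega_S$ is a fair sign whatever the value of $\sigma$, so that cell carries no information. Each source point in a visited cell of this $h$-cube contributes at most $C\phi^2$ to the Kullback–Leibler divergence between the two hypotheses. By (4.1), the expected number of such points is at most
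$$Cnr_1^d(1+Nh^d)\le C\delta^{-2\gamma}.$$
The expected divergence is thus at most $C\kappa^2\le1/2$. By Pinsker's inequality, any guess of the sign errs with probability at least $1/4$. Averaging over the $t$-family gives a risk of at least $ct^{1+\alpha}$. $\square$

### 4.4 Two lemmas on moments

**Lemma 3.** *For each integer $k\ge2$, there are finitely supported laws $\pi^{(1)}_\xi$ for $7\le\xi\le9$ and $\pi^{(2)}_\xi$ for $0\le\xi\le9$ of the triple $(\zeta,m,v)$ with the following properties.*

*(a) Under each law, $\zeta$ is uniform on $\{-1/2,1/2\}$ and $\mathbb Ev=\xi$.*

*(b) The numbers $\mathbb Em,\dots,\mathbb Em^k$, $\mathbb E\zeta v$ and $\mathbb Ev^2$ are the same for all these laws.*

*(c) Under $\pi^{(1)}_\xi$, $m+v\ge1$.*

*(d) Under $\pi^{(2)}_\xi$, $v=\zeta m$. Under $\pi^{(2)}_0$, in addition, $m\le-1$.*

*Proof.* A closed half-line carries a two-point law with any prescribed interior mean and any positive variance. We use this fact twice.

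Let $\zeta$ be uniform on $\{-1/2,1/2\}$. Independently, let $\Gamma$ equal $10^4$ with probability $10^{-4}$ and $0$ otherwise. The law $\nu_0$ of $-3+40\zeta+\Gamma$ has mean $-2$ and second moment $10403$. Let $\nu_1$ be a two-point law on $(-\infty,-1]$ with the same two moments.

For $M\ge1$, solve the Vandermonde system
$$\sum_{i=1}^{k+1}c_i(-iM)^j=\int x^j\,d(\nu_0-\nu_1),\qquad j=0,\dots,k.$$
The right side vanishes for $j\le2$. Dividing the $j$th equation by $M^j$ therefore shows that $c_i=O(M^{-3})$.

Let $\chi^+$ and $\chi^-$ be the positive and negative parts of the signed measure with mass $c_i$ at $-iM$. Then $\nu_0+\chi^-$ and $\nu_1+\chi^+$ have equal moments of orders $0,\dots,k$. Normalize them to probability laws $\nu$ and $\nu'$, with common mean $\bar m$.

Define $\pi_0^{(2)}$ by taking $m\sim\nu'$ independent of $\zeta$, and $v=\zeta m$. Then $m\le-1$ and $\mathbb Ev=0$.

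Next realize $m\sim\nu$ as $m=m'+\Gamma'$. On the mixture component $\nu_0$, put $(m',\Gamma')=(-3+40\zeta,\Gamma)$. On the component $\chi^-$, draw $m'$ from that component independently of $\zeta$, and put $\Gamma'=0$. Since $\int x^2d\chi^-=O(1/M)$, as $M\to\infty$ we have
$$\bar m\to-2,\quad\mathbb Em'\to-3,\quad\operatorname{Var}m'\to400,\quad\mathbb E\zeta m\to10,\quad\mathbb Em^2\to10403 .$$
Fix $M$ large. The law of $(\zeta,m,\zeta m)$ has $\mathbb Ev>9$. Its mixtures with $\pi^{(2)}_0$ define $\pi_\xi^{(2)}$ for $0\le\xi\le9$. All of them satisfy
$$\mathbb E\zeta v=\bar m/4,\qquad\mathbb Ev^2=\mathbb Em^2/4.\tag{4.5}$$

For $\xi\in[7,9]$, take a fresh copy $\zeta'$ of $\zeta$ and an independent two-point variable $Z\ge3$ with
$$\mathbb EZ=\xi+\mathbb Em'>3,\qquad\operatorname{Var}Z=\tfrac14\mathbb Em^2-\xi^2-\operatorname{Var}m'-\tfrac14\bar m^2>0 .$$
Put $v=-m'+\bar m\zeta'+Z$, and let $\pi_\xi^{(1)}$ be the law of $(\zeta',m,v)$. Then $\mathbb Ev=\xi$, and (4.5) holds with $\zeta'$ in place of $\zeta$. Finally, $m+v=\Gamma'+\bar m\zeta'+Z\ge1$. $\square$

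**Lemma 4.** *For a law $F$ on $[0,9]$, let $\mathbb M_F$ be the law of $j$ pairs $(w_i,y_i)\in\{-1,1\}^2$ that, given $\xi\sim F$, are independent with probabilities*
$$\tfrac14\{1+\phi y(\bar m+w\xi)\}.\tag{4.6}$$
*Suppose that $\phi(|\bar m|+9)\le1/2$ and $z:=18\phi\sqrt j\le1/2$. If $F$ and $F'$ have equal moments up to order $k'\ge0$, then $\mathrm{TV}(\mathbb M_F,\mathbb M_{F'})\le z^{k'+1}$.*

*Proof.* Use the law with $\xi=0$ as reference. The likelihood ratio given $\xi$ is
$$\prod_i(1+\xi V_i)=\sum_p\xi^pH_p,\qquad V_i=\frac{\phi y_iw_i}{1+\phi y_i\bar m},$$
where $H_p$ is the $p$th elementary symmetric polynomial in the $V_i$. Under the reference law, the $V_i$ are independent, centered and bounded by $2\phi$. Hence $\mathbb EH_p^2\le(4j\phi^2)^p$. The $p$th moments of $F$ and $F'$ differ by at most $9^p$, so
$$\mathrm{TV}(\mathbb M_F,\mathbb M_{F'})\le\tfrac12\sum_{p>k'}z^p\le z^{k'+1}.\qquad\square$$

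### 4.5 Proof of Theorem 2

*Step 1: scales.* Choose $s\in(0,\gamma)$ so small that
$$a_1+D+s<(1+\rho)(a_2-D-s).$$
This is possible by (1.1). Put
$$u=n^{-\frac{1+\rho}{a_1+D+s}},\qquad r_1^d\asymp u^{a_1},\qquad r_2^d\asymp u^{a_2},\qquad h^d\asymp u^{b+2s}.$$
Then
$$nNr_1^d\asymp u^{-D-s},\qquad(nNr_1^d)(nr_2^d)\asymp nu^{a_2-D-s}\to0.\tag{4.7}$$
In particular $nr_2^d\lesssim u^D$. Fix integers $k\ge2$ and $k'$ such that $nu^{Dk}\to0$ and $(k'+1)s/2>b+2s$.

Take distinct nodes $\xi_0,\dots,\xi_{k'}\in[7,9]$. Lagrange interpolation gives weights $l_i$ such that $p(0)=\sum_il_ip(\xi_i)$ for every polynomial $p$ of degree at most $k'$. Let $F_1$ have masses proportional to $l_i^+$ at the nodes. Let $F_2$ have masses proportional to $l_i^-$ at the nodes and to $1$ at zero. These probability laws have equal moments up to order $k'$, and $p_0:=F_2(\{0\})>0$ does not depend on $n$.

Set $\phi=\kappa u^\gamma$ and
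$$t_1=(\phi/(3C_\gamma))^{1/\gamma}\asymp u,\qquad t_2=C_\beta h^{\beta_Q}\asymp u^{1+2s/b}.$$
Let $L\le1/2$ be the largest power of two with $(2L)^d\le C_\alpha t_1^\alpha$. Since $a_1>a_2>b+2s>\alpha$, the four scales are ordered as required in Section 4.2.

*Step 2: two priors.* Under prior $i\in\{1,2\}$, draw $\xi\sim F_i$ independently for each $h$-cube. Given $\xi$, draw the triples of its $r_2$-cubes independently from $\pi^{(i)}_\xi$. Only finitely many triples occur, and they do not depend on $n$. For small $\kappa$, Section 4.2 shows that $g_P$ is $\beta_i$-Hölder with constant $C_\beta$ under prior $i$.

Under prior 1, (4.4) and Lemma 3(c) give $g_P\ge\phi/3$ on all of $\Omega_Q$. Set $g_Q=t_1$ on one uniformly chosen $L$-cube and $g_Q=0$ elsewhere. That cube has mass $(2L)^d$, and $t_1\le C_\beta L^{\beta_Q}$ because $\alpha\beta_Q<d$. Hence $(P,Q)\in\Pi(\beta_1)$.

Under prior 2, Lemma 3(d) gives $g_P\le-\phi/2$ on the $h$-cubes with $\xi=0$. Set $g_Q=-t_2$ on those members of a $t_2$-family that have $\xi=0$, and $g_Q=0$ elsewhere. Since $t_2\le t_1$, we have $(P,Q)\in\Pi(\beta_2)$.

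Let $\mathbb P_1$ be the joint law of the data and the test point under prior 1. Let $\mathbb P_2$ be their law under prior 2, conditioned on $\xi=0$ in the $h$-cube of the test point. The conditioning event has probability $p_0$ and is independent of $\mathcal F$. Averaging over the priors gives
$$\mathcal R_{\beta_1}(\hat f)\ge ct_1^{1+\alpha}\,\mathbb P_1(\hat f(X)=0),\qquad\mathcal R_{\beta_2}(\hat f)\ge ct_2^{1+\alpha}\,\mathbb P_2(\hat f(X)=1).\tag{4.8}$$
We now show that $\mathrm{TV}(\mathbb P_1,\mathbb P_2)\to0$.

*Step 3: the design.* Let $G$ be the $\mathcal F$-measurable event on which the following hold.

1. Each $r_2$-cube contains at most $k$ source points.
2. There is no group of three distinct observations consisting of a source point, a source or target point in the same cell, and a further source point in the same $r_2$-cube.
3. Each $h$-cube contains at most $Cu^{s-2\gamma}$ source points in visited cells.

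The cells of all observations are independent and uniform. The first condition fails with probability at most $n(Cnr_2^d)^k\to0$. The second fails with probability at most $C(nNr_1^d)(nr_2^d)\to0$, by (4.7) and $n\le N$.

For the third condition, note that
$$Nh^d\gtrsim nNr_1^dh^d\asymp u^{s-2\gamma},$$
which is a positive power of $n$. By Chernoff's inequality and a union bound, with probability tending to one every $h$-cube contains at most $CNh^d$ visited cells. Given the target points, the count in condition 3 is then binomial with mean $O(u^{s-2\gamma})$. A second application of Chernoff's inequality shows that $\Pr(G)\to1$.

*Step 4: the likelihood.* Fix a value of $\mathcal F$ in $G$. Given the values of $\xi$, the source pairs $(e_i,y_i)$ in different $r_2$-cubes are independent. By conditions 1 and 2, each $r_2$-cube that contains source points has one of three forms. In each case we average (4.3) over the triple and over the signs of the unvisited cells.

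(i) There are $j\le k$ source points, in distinct unvisited cells. Their probability is
$$4^{-j}\,\mathbb E\prod_{i=1}^j(1+\phi y_im).$$

(ii) There are exactly two source points, in the same unvisited cell. Their probability is
$$\tfrac1{16}\mathbb E\big[(1+\phi y_1m)(1+\phi y_2m)+e_1e_2(\zeta+\phi y_1v)(\zeta+\phi y_2v)\big].$$

(iii) There is exactly one source point, in a visited cell. Here $\omega_S$ is known, and $(w,y)$ has law (4.6).

By Lemma 3(a) and (b), the laws in (i) and (ii) depend neither on the prior nor on $\xi$. So in each $h$-cube, the two conditional laws differ only through the observations of form (iii). Lemma 4 applies to these, with $z=O(u^{s/2})$ by condition 3.

In the $h$-cube of the test point, we compare $F_1$ with the point mass at zero, which gives distance $O(u^{s/2})$. In every other $h$-cube, we compare $F_1$ with $F_2$, which gives distance $O(u^{(k'+1)s/2})$. The $h$-cubes are conditionally independent, and $\mathcal F$ has the same law under both priors. Hence
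$$\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le\Pr(G^c)+Cu^{s/2}+Ch^{-d}u^{(k'+1)s/2}\to0 .$$

*Step 5: conclusion.* For large $n$, one of the two probabilities in (4.8) is at least $1/3$. This holds for every classifier, including randomized ones. Therefore
$$\mathcal R_{\beta_1}(\hat f)\gtrsim u^{1+\alpha}\qquad\text{or}\qquad\mathcal R_{\beta_2}(\hat f)\gtrsim u^{(1+\alpha)(1+2s/b)}.$$
For each $s>0$, the ratio $u/\delta_1$ is a positive power of $n$. As $s\downarrow0$, the exponent of $n$ in the second bound tends to that of $\psi_1$. Taking $s$ small in terms of $\varepsilon$ proves (3.2). $\square$

### 4.6 Proof of Theorem 3

(a) Let $\hat f_j$ be Algorithm 1 run with the single order $\beta_j$. Let $\Delta$ be the target error of $\hat f_2$ minus that of $\hat f_1$, and let $\hat\Delta$ be its estimate from the labeled target sample. Put $\tau=\sqrt{2\ell/n_Q}$. Output $\hat f_1$ if $\hat\Delta>\tau$, and $\hat f_2$ otherwise.

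By Hoeffding's inequality, $|\hat\Delta-\Delta|\le\tau$ with probability at least $1-2e^{-\ell}$. On this event, the error of the output is at most that of $\hat f_2$, and at most that of $\hat f_1$ plus $2\tau$. Since $\tau\le\sqrt{2\ell}\,\psi_1$, the claim follows from Theorem 1.

(b) Condition (1.1) and $a_2<a_1$ give $\rho(a_1+D)>2(1+\rho)D$. Since $D>1$, this implies $n_Q\le N$. The proof of Theorem 2 is unaffected if the number of target covariates is doubled.

In that proof, choose $s$ so small that also $n_Qu^2\to0$. Every pair drawn from prior $i$ satisfies $|g_Q|\le t_i\lesssim u$. Given the covariates, the Kullback–Leibler divergence of the target labels from independent fair coins is therefore $O(n_Qu^2)=o(1)$.

By Pinsker's inequality, replacing the labels by fair coins changes the excess risk under prior $i$ by $o(t_i)$. The result of this replacement is a randomized classifier that uses no target labels. By Step 5 above, its average risk is at least $ct_i$ under prior $i$ for some $i\in\{1,2\}$. The same bound, with a smaller constant, holds for the original classifier, and (3.2) follows. $\square$
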